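# Kernel density estimation from geodesic distances alone: convexity of small balls in place of curvature bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sample of size $n$ is drawn on an unknown compact Riemannian manifold without boundary, of known dimension $d\ge2$, and only geodesic distances are observed. The density is bounded above and below and has bounded Hessian. No curvature bound is assumed. We require that balls up to a fixed radius be convex or, when $d=2$, only that the injectivity radius be bounded below. Uniformly over this class, an explicit estimator attains the minimax rate $n^{-2/(d+4)}$, in $L^1$ for every $d$ and in $L^2$ for $d\le8$. The usual distance-based kernel estimator is limited to the $L^2$ rate $n^{-1/(d+2)}$. The proof rests on estimates for the volume of small balls whose constants do not involve the curvature.

*Index Terms* — Nonparametric density estimation, Unknown manifolds, Geodesic distances, Convexity radius, Minimax rates.

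## 1 Introduction

Pelletier (2005) showed that a twice differentiable density on a compact Riemannian manifold can be estimated by a kernel method at the Euclidean rate $n^{-2/(d+4)}$. His kernels are functions of the geodesic distance, divided by the volume density function $\theta$. This division removes the geometry from the bias, but it requires knowledge of the metric. The spectral estimators of Hendriks (1990) and Cleanthous et al. (2020) also require the space to be known.

When the manifold is unknown, the usual remedy is to omit $\theta$ and treat the resulting error as bias. Estimators for unknown manifolds are studied in (Ozakin and Gray, 2009; Berenfeld and Hoffmann, 2021; Divol, 2022; Wu and Wu, 2022; Bae and Polonik, 2026), and Hickok and Blumberg (2023) apply a kernel estimator directly to a distance matrix. These results either concern one fixed manifold or have constants depending on the curvature, the second fundamental form or the reach. The reconstruction of a manifold from intrinsic distances by Fefferman et al. (2020) likewise assumes two-sided curvature bounds. Fefferman et al. (2025) denoise distances in more general spaces, but do not recover the volume measure.

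Existing guarantees thus need the geometry to be either known or of bounded curvature. We show that both requirements can be dropped together. It suffices that small balls be convex, which is the property Pelletier uses to prove that his kernels are centered on the observations. On surfaces, his condition on the injectivity radius alone suffices. For densities that are bounded above and below and have bounded Hessian, we obtain the rate $n^{-2/(d+4)}$ from distances only, in $L^1$ for all $d$ and in $L^2$ for $d\le8$. We know of no earlier rate for distance data that is uniform over a class of unbounded curvature. Omitting $\theta$ does not achieve this $L^2$ rate, whatever the order of the kernel.

Our estimator divides a kernel sum by an estimate of the volume under the kernel, built from nearest-neighbor distances. Nearest-neighbor volume estimates were studied on a fixed manifold by Penrose and Yukich (2013), and our weights follow those of Berrett et al. (2019). The main difficulty is geometric: the expansion of the volume of a small ball (Gray, 1973) gives no uniform information when the curvature is unbounded. We replace it by an expansion in the mean, controlled by the convexity radius and the total volume. Mean deviations of ball volumes were studied by Kapovitch et al. (2021) on Alexandrov spaces and on surfaces of bounded integral curvature. The averaging over the geodesic flow goes back to Hopf (1948) and Green (1963).

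Section 2 defines the estimator. Section 3 contains the geometric estimates, and Section 4 the risk bounds. We refer to Chavel (1993) for Jacobi fields and the Liouville measure.

## 2 Definition and first properties

Let $(M,g)$ be a smooth compact connected Riemannian manifold without boundary, of dimension $d\ge2$, with distance $d_g$ and volume measure $v_g$. Balls are denoted by $B(x,t)$, and $\omega_d$ is the volume of the Euclidean unit ball. Given $\rho>0$, consider the conditions:

**(C)** $inj_g(M)\ge\rho$, and for every $p$ the Hessian of $d_g(p,\cdot)$ is nonnegative on $B(p,\rho)\setminus\{p\}$.

**(S)** $d=2$ and $inj_g(M)\ge\rho$.

The model $\mathcal P(d,\rho,L)$ consists of all triples $(M,g,f)$ such that (C) or (S) holds and $f$ is a $C^2$ probability density with
$$1/L\le f\le L,\qquad |\nabla^2f|\le L .$$
Then $Vol(M)\le L$, and Taylor's formula along geodesics gives $|\nabla f|\le2L$.

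**Remark 2.1** Condition (C) holds when the convexity radius is at least $\rho$ (Dibble, 2017). It bounds the curvature neither above nor below. For instance, a conformal bump of width $w$ and height $w^{3/2}$ on a closed hyperbolic manifold creates curvature of both signs and of size $w^{-1/2}$. By the Riccati equation, it lowers the principal curvatures of geodesic spheres by at most $O(w^{1/2})$, so (C) persists as $w\to0$.

Let $X_1,\dots,X_n$ be i.i.d. with density $f$, and let the bandwidth satisfy
$$n^{-1/d}\le r\le\rho/60. \tag{1}$$
Let $K(u)=\kappa(u^2)$, where $\kappa\ge0$ is smooth, $\kappa(0)>0$ and $\kappa=0$ on $[1,\infty)$. Write $K_x(y)=K(d_g(x,y)/r)$.

Fix an integer $N\ge0$. Set $c_k=0$ for $k>N$, and define $c_0,\dots,c_N$ by
$$\sum_{k=0}^Nc_k\frac{\Gamma(k+1+i/d)}{k!}=\begin{cases}1,&i=0,\\0,&1\le i\le N.\end{cases} \tag{2}$$
This system is invertible, because $\Gamma(k+1+z)/\Gamma(1+z)$ is a polynomial of degree $k$ in $z$. Let $\nu_j(t)$ be the number of indices $i\ne j$ with $d_g(X_i,X_j)\le t$, and put
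$$V_j=\int_0^rc_{\nu_j(t)}\,d(\omega_dt^d).$$
For $N=0$, $V_j$ is the volume of a Euclidean ball whose radius is the distance from $X_j$ to its nearest neighbor, truncated at $r$. The estimator is
$$\hat f_n(x)=\frac{\frac1n\sum_{j}K_x(X_j)}{\sum_{j}K_x(X_j)V_j}, \tag{3}$$
truncated at $L$, and set to $0$ if the denominator is not positive. Its value at $x$ uses only the distances between the observations and their distances to $x$. To estimate $f(X_i)$ from the distance matrix, apply it to the other $n-1$ observations.

The next proposition shows that the denominator cannot be replaced by its Euclidean value.

**Proposition 2.2** *For each $d\ge2$ there are $\rho$ and $L$ with the following property. Let $K_0$ be a continuous, possibly signed, function vanishing on $[1,\infty)$, with $\int_{\mathbb R^d}K_0(|u|)du=1$. Let $\tilde f_n(x)=(nr^d)^{-1}\sum_jK_0(d_g(x,X_j)/r)$. There is $c>0$ such that, for all $n$ and all deterministic $r\le\rho/60$,*
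$$\sup_{\mathcal P(d,\rho,L)}\mathbb E_f\|\tilde f_n-f\|^2_{L^2(M)}\ge c\,n^{-2/(d+2)} .$$

Proof:
Take the double cover of a flat two-dimensional torus branched at two points. It has two cone points of angle $4\pi$. Smooth each of them by a metric $ds^2+h(s)^2d\vartheta^2$, where $h$ is convex, $h(s)=s$ near $0$, and $h(s)=2s-w$ for $s\ge2w$. Let $M$ be the product of this surface with a flat $(d-2)$-torus, and let $f$ be uniform. For small $w$, these manifolds have nonpositive curvature and are uniformly bi-Lipschitz equivalent. Their systoles are therefore bounded below, and they belong to one model $\mathcal P(d,\rho,L)$ with $\rho$ small.

Let $x$ lie over the tip of a cone. As $w\to0$, $r^{-d}\int K_0(d_g(x,y)/r)dv_g(y)$ tends to $2$. By uniform continuity of $K_0$, for small $w$ it exceeds $3/2$ at all points within distance $\delta r$ of such an $x$, where $\delta>0$ does not depend on $r$. These points fill a volume of order $r^2$, so the integrated squared bias is at least $cr^2$. For $r$ below a fixed constant, the flat part of $M$ contributes at least $c/(nr^d)$ to the integrated variance. Minimizing over $r$ gives the claim. $\square$

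From now on we rescale the metric so that $\rho=20$, and adjust $L$ accordingly. Then $r\le1/3$. The constants $c$, and those implicit in $\lesssim$ and $O(\cdot)$, depend only on $d,\rho,L,K,N$.

## 3 The volume of small balls

Let $SM$ be the unit tangent bundle, and $SB$ its part over a set $B$. We write $\gamma_\xi$ for the geodesic with initial vector $\xi$, and $\Phi_s$ for the geodesic flow. The symbol $d\xi$ denotes both the uniform probability on a fiber $S_x$ and the corresponding Liouville measure on $SM$, which $\Phi_s$ preserves. Put
$$a_t(x)=\frac{v_g(B(x,t))}{\omega_dt^d}.$$

**Theorem 3.1** *Suppose that $Vol(M)\le L$ and that (C) or (S) holds.*

*i) For $t\le10$ and every $x$, $v_g(B(x,t))\gtrsim t^d$, and the sphere $\partial B(x,t)$ has area $\lesssim t^{d-1}$.*

*ii) For $t\le1$, $\|a_t-1\|_{L^2(M)}\lesssim t$.*

*iii) Under (C), there are a function $H\ge0$ on $SM$ and a bounded function $\zeta$, depending only on $d$ and with $\int_0^1\zeta=0$, such that*
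$$a_t(x)=1+t\int_{S_x}\int_0^1\zeta(\sigma)H(\Phi_{\sigma t}\xi)\,d\sigma\,d\xi+e_t(x), \tag{4}$$
*where, for every $x$ and all $0<t\le R\le1$,*
$$\int_{SB(x,R)}H^2\,d\xi\lesssim R^{d-2},\qquad\int_{B(x,R)}\big(|e_t|+(a_t-1)^2\big)dv_g\lesssim t^2R^{d-2}. \tag{5}$$

By i), $M$ is covered by $O(1)$ unit balls, and a ball of radius $3R\le 3$ by $O(1)$ balls of radius $R$. Bounds such as (5) therefore extend to balls of radius $3R$ and, with $R=1$, to all of $M$. We use this without further comment.

The proof uses four lemmas. The first three assume (C).

Put $m=d-1$. Along a unit speed geodesic $\gamma$, use a parallel orthonormal frame of the normal space. Let $J_a$ be the $m\times m$ Jacobi matrix with $J_a(a)=0$ and $J_a'(a)=I$. The matrix $S_a=J_a'J_a^{-1}$ is symmetric and solves the Riccati equation. Condition (C) says that $S_a\ge0$ on $(a,a+20)$ and $S_a\le0$ on $(a-20,a)$. The volume density between $\gamma_\xi(0)$ and $\gamma_\xi(t)$ is
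$$\theta_t(\xi)=t^{-m}\det J_0(t),$$
and it is symmetric in the two endpoints.

We shall use reduction of order: if $Y$ is an invertible Jacobi matrix with $Y'Y^{-1}$ symmetric, then $Y\int(Y^TY)^{-1}$ is a Jacobi matrix. The growth of Jacobi fields in the absence of focal points was studied by Eschenburg and O'Sullivan (1976). We need a version with universal constants.

**Lemma 3.2** *Let $0<b-a<20$. On $(a,b)$ the matrix $P=S_a-S_b$ is positive definite, and the largest and smallest eigenvalues of $P^{-1}$ are $1$-Lipschitz. Moreover, for $0<t\le T<20$ and $v\in\mathbb R^m$,*
$$\frac{|v|}2\le\frac{|J_0(t)v|}{t}\le2\,\frac{|J_0(T)v|}{T}. \tag{6}$$

Proof:
We have $P\ge0$, and a null vector would give a Jacobi field vanishing at both $a$ and $b$. Hence $G=P^{-1}$ exists. Put $Q=S_a+S_b$, so that $-P\le Q\le P$. The curvature cancels in the difference of the two Riccati equations:
$$P'=S_b^2-S_a^2=-\tfrac12(PQ+QP),\qquad G'=\tfrac12(QG+GQ).$$
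If $Gz=\lambda z$ and $|z|=1$, then $|\langle G'z,z\rangle|=\lambda|\langle Qz,z\rangle|\le1$. This proves the Lipschitz property.

Now take $a=0$ and $b\in(T,20)$. Since $G(s)\to0$ as $s\to0$, we get $P(s)\ge I/s$. Let $y=J_0v$ with $v\neq0$, and $e=\langle Py,y\rangle$. From $y'=S_0y$ we obtain $(Py)'=-S_bPy$, and hence $e'=|Py|^2$. Therefore
$$e'\ge e/s,\qquad e'\ge e^2/|y|^2 .$$
By the first inequality, $e(s)/s$ is nondecreasing. Since $|y|$ is nondecreasing, integrating the second over $[T/2,T]$ gives $e(T/2)\le2|y(T)|^2/T$. Thus, for $t\le T/2$,
$$\frac{|y(t)|^2}{t^2}\le\frac{e(t)}t\le\frac{e(T/2)}{T/2}\le\frac{4|y(T)|^2}{T^2}.$$
For $t\ge T/2$ the same bound follows from the monotonicity of $|y|$. Letting $t\to0$ gives the first inequality in (6). $\square$

Taking determinants in (6) gives
$$2^{-m}\le\theta_t\le2^m\theta_T. \tag{7}$$
Integrating over $\xi\in S_x$ and $T\in(10,20)$ shows that $\int_{S_x}\theta_t\,d\xi\lesssim Vol(M)$ for $t\le10$. This proves Theorem 3.1 i) under (C).

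For $0<s-a<20$, the Jacobi matrix $u\mapsto J_s(u)\int_a^u(J_s^TJ_s)^{-1}$ vanishes at $a$ and tends to $-I$ at $s$. Its derivative at $s$ is therefore $-S_a(s)$. Together with (6) for the reversed geodesic, this gives, for $a<a'<s$,
$$0\le S_{a'}(s)-S_a(s)=\int_a^{a'}(J_s^TJ_s)^{-1}\le\int_a^{a'}\frac{4\,du}{(s-u)^2}\,I. \tag{8}$$
Along $\gamma_\xi$, define
$$H(\xi)=\operatorname{tr}S_{-6}(0),\qquad\alpha_t(\xi)=\int_0^tH(\Phi_s\xi)\,ds.$$
For $a<0$ and $t-a<20$, the matrix $Y=J_aJ_a(0)^{-1}$ satisfies
$$Y'=S_aY,\qquad Y(0)=I,\qquad J_0(t)=Y(t)\int_0^t(Y^TY)^{-1}. \tag{9}$$
Since $Y^TY\ge I$ on $[0,t]$, it follows that
$$\theta_t\le\det Y(t)=\exp\int_0^t\operatorname{tr}S_a. \tag{10}$$

The next lemma is where the bound on the total volume takes the place of a lower curvature bound.

**Lemma 3.3** *For every $x$ and all $0<t\le R\le1$,*
$$\int_{SB(x,R)}H^2\,d\xi\lesssim R^{d-2},\qquad\int_{SB(x,R)}\big(\alpha_t^2+\theta_t\mathbf 1_{\{\alpha_t>1\}}\big)d\xi\lesssim t^2R^{d-2}.$$

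Proof:
Along $\gamma_\xi$, take $P=S_{-4R}-S_{4R}$. Let $\lambda$ be the smallest eigenvalue of $P^{-1}$, and put
$$\Theta(\xi)=\exp\Big(\frac12\int_{-3R}^{3R}\operatorname{tr}P\Big).$$
By (7),
$$\exp\int_{-3R}^{3R}\operatorname{tr}S_{-4R}=\frac{\det J_{-4R}(3R)}{\det J_{-4R}(-3R)}\lesssim\theta_{8R}(\Phi_{-4R}\xi).$$
By the symmetry of $\theta$, the same bound holds with $-S_{4R}$ in place of $S_{-4R}$. Flow invariance and Theorem 3.1 i) then give
$$\int_{SB(x,2R)}\Theta\,d\xi\lesssim\int_{SB(x,6R)}\theta_{8R}\,d\xi\lesssim R^d. \tag{11}$$

For $0\le s\le2R$, (8) gives $H(\Phi_s\xi)\le\operatorname{tr}P(s)\le m/\lambda(s)$. Suppose that $0\le s_1\le s_2\le2R$ and $\lambda(s_1),\lambda(s_2)\le w$. Since $\lambda$ is $1$-Lipschitz, the integral of $\operatorname{tr}P\ge1/\lambda$ over each of $[s_1-R,s_1]$ and $[s_2,s_2+R]$ is at least $\log(R/w)$. Consequently
$$\exp\Big(\frac12\int_{s_1}^{s_2}\operatorname{tr}P\Big)\le\frac{\Theta w}R. \tag{12}$$
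Apply this to the extreme points of $E_w=\{s\in[0,R]:\lambda(s)\le w\}$. This set is empty if $w<R/\Theta$, and otherwise its length is at most $2w\log(\Theta w/R)$. Hence
$$\int_0^RH(\Phi_s\xi)^2ds\le m^2\int_0^\infty2w^{-3}|E_w|\,dw\le\frac{4m^2\Theta}R. \tag{13}$$

Call $s\in[0,R]$ bad if $\alpha_t(\Phi_s\xi)>1$, and put $\beta(s)=\int_s^{s+t}\operatorname{tr}P$. For bad $s$ we have $\beta(s)>1$. Then $\lambda\le mt$ somewhere on $[s,s+t]$, so $\lambda\le(m+1)t$ on the whole interval. Applying (10) in both directions gives $\theta_t(\Phi_s\xi)\le e^{\beta(s)/2}$.

Fix $\sigma\in[0,t)$, and let the $s_i$ be the bad points of $\sigma+t\mathbb Z$. The intervals $[s_i,s_i+t]$ do not overlap. If there are any, (12) gives
$$\sum_ie^{\beta(s_i)/2}\lesssim\sum_i\big(e^{\beta(s_i)/2}-1\big)\le e^{\sum_i\beta(s_i)/2}\lesssim\frac{\Theta t}R.$$
Integration over $\sigma$ yields
$$\int_0^R\big(\theta_t\mathbf 1_{\{\alpha_t>1\}}\big)(\Phi_s\xi)\,ds\lesssim\frac{\Theta t^2}R. \tag{14}$$

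For any $F\ge0$, flow invariance gives
$$\int_{SB(x,R)}F\,d\xi\le\frac1R\int_{SB(x,2R)}\int_0^RF(\Phi_s\xi)\,ds\,d\xi .$$
With (11), (13) and (14), this proves the bounds for $H^2$ and for $\theta_t\mathbf 1_{\{\alpha_t>1\}}$. The bound for $\alpha_t^2$ follows from $\alpha_t^2\le t\int_0^tH(\Phi_s\xi)^2ds$. $\square$

Let $D_p(y)$ be the operator norm of $\frac12\nabla^2d_g^2(p,\cdot)-g$ at $y$.

**Lemma 3.4** *For every $x$ and all $0<t\le R\le1$,*
$$\int_{SB(x,R)}\Big|\theta_t(\xi)-1-\int_0^t\Big(\frac{2s}t-1\Big)H(\Phi_s\xi)\,ds\Big|\,d\xi\lesssim t^2R^{d-2}. \tag{15}$$
*Moreover, on $\{d_g(p,y)\le t\}$ one can write $D_p(y)=D^{(1)}_p(y)+D^{(2)}_p(y)$, with nonnegative terms, so that*
$$\int_M\int_{B(p,t)}\big(D^{(1)}_p(y)^2+D^{(2)}_p(y)\big)\,dv_g(y)\,dv_g(p)\lesssim t^{d+2}. \tag{16}$$

Proof:
Use (9) with $a=-6$, and write $A=S_{-6}$. By (8), $0\le H(\Phi_s\xi)-\operatorname{tr}A(s)\lesssim t$ on $[0,t]$. In particular $\int_0^t\|A\|\le\alpha_t$.

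If $\alpha_t\le1$, then for $u\le t$
$$Y(u)=I+\int_0^uA+O(\alpha_t^2),\qquad(Y^TY)^{-1}(u)=I-2\int_0^uA+O(\alpha_t^2).$$
Taking the determinant in (9) gives
$$\theta_t=1+\int_0^t\operatorname{tr}A-\frac2t\int_0^t(t-s)\operatorname{tr}A(s)\,ds+O(\alpha_t^2).$$
The integrand in (15) is then $O(\alpha_t^2+t^2)$. If $\alpha_t>1$, it is at most $\theta_t+2\alpha_t^2$. Lemma 3.3 now proves (15).

For $\xi\in S_p$ and $y=\gamma_\xi(s)$, we have $D_p(y)=\|sS_0(s)-I\|$. Put $D^{(1)}=D\,\mathbf 1_{\{\alpha_t(\xi)\le1\}}$ and $D^{(2)}=D-D^{(1)}$. By (9),
$$S_0(s)=A(s)+Y(s)^{-T}\Big(\int_0^s(Y^TY)^{-1}\Big)^{-1}Y(s)^{-1}.$$
If $\alpha_t\le1$, this gives $D_p(y)\lesssim tH(\Phi_s\xi)+\alpha_t$, while $\theta_s\lesssim1$ by (10). If $\alpha_t>1$, use $D_p(y)\le1+s\operatorname{tr}S_0(s)$ and $(\det J_0)'=\operatorname{tr}S_0\,\det J_0\ge0$ to get
$$\int_0^tD_p(\gamma_\xi(s))\det J_0(s)\,ds\le2t^d\theta_t(\xi).$$
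Polar coordinates at $p$ and Lemma 3.3 give (16). $\square$

For surfaces we adapt two devices from the theory of stable minimal surfaces: radial test functions (Pogorelov, 1981; Colding and Minicozzi, 2002) and the logarithm of a positive solution (Fischer-Colbrie and Schoen, 1980).

**Lemma 3.5** *Under (S), assertions i) and ii) of Theorem 3.1 hold.*

Proof:
Let $\mathcal K$ be the Gauss curvature. The index form of every geodesic segment of length $20$ is nonnegative. Evaluate it on $\sin(\pi s/20)\varphi(\gamma_\xi(s))$ times a parallel unit normal, and integrate over $SM$. The cross term vanishes. Since $\pi/20<1$, we obtain, for all $\varphi$ in the Sobolev space $W^{1,2}(M)$,
$$\int_M\mathcal K\varphi^2\le\frac12\int_M|\nabla\varphi|^2+\int_M\varphi^2. \tag{17}$$
Let $\ell(s)$ be the length of $\partial B(x,s)$. Then $\ell(0)=0$, $\ell'(0)=2\pi$ and $\ell''(s)=-\int_{\partial B(x,s)}\mathcal K$. For the radial functions $\varphi$ used below, two integrations by parts give
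$$\int_M\mathcal K\varphi^2=2\pi\varphi(0)^2-\int_0^{20}\ell\,(\varphi^2)'', \tag{18}$$
where $(\varphi^2)''$ is understood as a measure.

Take first $\varphi_t(s)=(1-s/t)_+$. Then (18) equals $2\pi(1-a_t(x))$, and (17) gives
$$2\pi\le\Big(\frac5{2t^2}+1\Big)v_g(B(x,t)).$$
Next take $\varphi=(s/t)^{4/9}$ on $[0,t]$, $\varphi=1$ on $[t,11]$, and a fixed smooth cutoff on $[11,19]$. On $(0,t)$ we have $(\varphi^2)''+\frac12\varphi'^2=0$. At $t$, the measure $(\varphi^2)''$ has an atom $-8/(9t)$. Hence $\ell(t)/t\lesssim Vol(M)$, and i) is proved.

Let $\Lambda$ be the largest eigenvalue of $\frac12\Delta+\mathcal K$, and $e^u$ a positive eigenfunction. Then $\Lambda\le1$ by (17), and $\mathcal K=\Lambda-\frac12\Delta u-\frac12|\nabla u|^2$. Integrating against $\varphi_t^2$ gives
$$2\pi(1-a_t(x))=\Lambda\int\varphi_t^2+\int\varphi_t\langle\nabla\varphi_t,\nabla u\rangle-\frac12\int\varphi_t^2|\nabla u|^2. \tag{19}$$
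With $t=2$, assertion i) and Young's inequality give $\frac14\int\varphi_2^2|\nabla u|^2-\Lambda\int\varphi_2^2\lesssim1$. Covering $M$ by unit balls, we deduce that $|\Lambda|+\int_M|\nabla u|^2\lesssim1$. For $t\le1$, (19) now yields
$$(a_t(x)-1)^2\lesssim t^4+\int_{B(x,t)}|\nabla u|^2 .$$
Integration over $x$ proves ii). $\square$

Proof of Theorem 3.1:
It remains to prove ii) and iii) under (C). In polar coordinates,
$$a_t(x)=d\int_0^1u^{d-1}\int_{S_x}\theta_{ut}\,d\xi\,du .$$
Thus (15) gives (4) and the bound for $e_t$, with $\zeta(\sigma)=d\int_\sigma^1(2\sigma/u-1)u^{d-1}du$. This function has integral zero. Since $a_t$ is bounded,
$$(a_t-1)^2\lesssim\int_{S_x}\alpha_t^2\,d\xi+|e_t|.$$
Lemma 3.3 completes the proof of (5), and ii) follows by taking $R=1$. $\square$

## 4 Consistency

**Theorem 4.1** *Let $1\le q\le2$. Suppose that $N\ge d/2$; if $q=2$, any $N\ge0$ is allowed. There is a constant $C$, depending only on $d,\rho,L,K,N$, such that for every $(M,g,f)\in\mathcal P(d,\rho,L)$ and every $r$ satisfying (1),*
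$$\mathbb E_f\|\hat f_n-f\|_{L^q(M)}^2\le C\Big(\frac1{nr^d}+r^4+n^{-4/d}\,r^{4/q-4}\Big). \tag{20}$$
*Consequently, if $d(1-1/q)\le4$ and $r\sim n^{-1/(d+4)}$,*
$$\sup_{\mathcal P(d,\rho,L)}\mathbb E_f\|\hat f_n-f\|^2_{L^q(M)}=O\big(n^{-4/(d+4)}\big).$$
*This covers $q=1$ in every dimension, and $q=2$ for $d\le8$.*

When $L$ is large enough in terms of $d$ and $\rho$, the model contains a flat torus with all small $C^2$ perturbations of its uniform density. For these, the classical Assouad construction gives a lower bound of order $n^{-4/(d+4)}$ on the squared $L^q$ risk (see Tsybakov, 2009, Chapter 2, for the method). The rate therefore cannot be improved, even if the manifold is known and the points themselves are observed.

Let $U_n(x)$ and $W_n(x)$ be the numerator and the denominator in (3), and put
$$Z(x)=\int_MK_x\,dv_g,\qquad\varepsilon=n^{-1/d}.$$
Then $\varepsilon\lesssim r$, and $Z(x)$ is of order $r^d$ by Theorem 3.1 i). The next three lemmas show that $U_n$ is close to $fZ$ and that $W_n$ is close to $Z$. The first is an elementary instance of almost splitting along a function with small Hessian (Cheeger and Colding, 1996).

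**Lemma 4.2** *For every $x$ and $t\le1$,*
$$\Big|\int_{B(x,t)}(f-f(x))\,dv_g\Big|\lesssim t^{d+2}.$$
*In particular, $|\mathbb E_fU_n(x)-f(x)Z(x)|\lesssim r^{d+2}$.*

Proof:
Put $f_0=f-f(x)$ and $b=|\nabla f(x)|$, and let $C_0$ be a large constant. If $b\le C_0t$, then $|f_0|\lesssim t^2$ on $B=B(x,t)$ and we are done.

Otherwise $\eta=t/b$ is small. On $B(x,10t)$ we have $|\nabla f|=b(1+O(\eta))$, and the field $F=\nabla f/|\nabla f|^2$ satisfies $|\nabla F|\lesssim b^{-2}$. Its flow $\psi_s$ increases $f$ by $s$. For $y\in B(x,2t)$, define
$$\iota(y)=\psi_{-2f_0(y)}(y).$$
The trajectories involved stay in $B(x,10t)$. The map $\iota$ fixes $x$, satisfies $f_0\circ\iota=-f_0$, and is its own inverse wherever the composition is defined.

The differential of $\iota$ is the orthogonal reflection $I-2F\otimes df$, followed by $d\psi_s$ with $|s|\lesssim bt$. It therefore distorts lengths and volumes by factors $1+O(\eta)$. Thus $\iota(B)$ lies between two balls centered at $x$, with radii $t(1+O(\eta))$. By Theorem 3.1 i), it differs from $B$ by a set of volume $O(\eta t^d)$. Since $|f_0|\lesssim bt$ there,
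$$\int_Bf_0=\int_{\iota(B)}f_0+O(bt\,\eta\,t^d)=-\int_Bf_0+O(t^{d+2}).$$
The last assertion follows from $K_x=-\int_0^1K'(u)\mathbf 1_{B(x,ur)}\,du$. $\square$

**Lemma 4.3** *For every $x$, $\operatorname{Var}_fU_n(x)+\operatorname{Var}_fW_n(x)\lesssim r^d/n$.*

Proof:
The bound for $U_n$ is immediate. Let $W'$ be the denominator computed without $X_n$. By the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1),
$$\operatorname{Var}_fW_n\le n\,\mathbb E_f(W_n-W')^2 .$$
The difference vanishes unless $X_n\in B(x,2r)$, an event of probability $O(r^d)$. It is therefore enough to show that its second moment given $X_n$ is $O(n^{-2})$.

Let $R_j$ be the distance from $X_j$ to its $(N+1)$-th nearest neighbor among $X_1,\dots,X_{n-1}$, truncated at $r$. Then
$$|W_n-W'|\lesssim R_n^d+\sum_{j<n}R_j^d\,\mathbf 1_{\{d_g(X_j,X_n)\le R_j\}}.$$
By Theorem 3.1 i), $\mathbb P(R_j>t\mid X_j,X_n)\lesssim e^{-cnt^d}$. This settles the first term.

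For $t=2^{-i}r$ with $i\ge1$, let $I_t$ be the set of $j<n$ with $t<R_j\le2t$ and $d_g(X_j,X_n)\le2t$. The ball $B(X_n,2t)$ is covered by $O(1)$ balls of radius $t/2$. Each contains at most $N+1$ points indexed by $I_t$, so $|I_t|\lesssim1$. Also
$$\mathbb P(I_t\ne\emptyset\mid X_n)\lesssim nt^de^{-cnt^d}.$$
By Minkowski's inequality, the conditional $L^2$ norm of the sum is $\lesssim\sum_tt^de^{-cnt^d/4}\lesssim1/n$. $\square$

**Lemma 4.4** *Under the conditions of Theorem 4.1,*
$$r^{-d}\|\mathbb E_fW_n-Z\|_{L^q(M)}\lesssim(nr^d)^{-1/2}+\varepsilon^2r^{2/q-2}.$$

Proof:
*Step 1: the mean of a weight.* Put $\Psi(\lambda)=e^{-\lambda}\sum_kc_k\lambda^k/k!$. By (2),
$$\int_0^\infty\Psi=1,\qquad\int_0^\infty\lambda^{i/d}\Psi(\lambda)\,d\lambda=0\quad(1\le i\le N).$$
For $u\in[1/L,L]$, write $\lambda=nu\omega_dt^d$ and $\chi(u,t)=\lambda\Psi'(\lambda)\,\partial_t\lambda$. Integration by parts gives
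$$\int_0^\infty t^i\chi(u,t)\,dt=0\qquad(1\le i\le N). \tag{21}$$
Let $\mu$ be the measure $e^{-cnt^d}d(nt^d)$ on $[0,r]$, with $c$ small. Then $(|\chi|+|\partial_u\chi|)dt\lesssim d\mu$, and $\int t^jd\mu\lesssim\varepsilon^j$ for each fixed $j\ge0$.

Given $X_1=y$, the count $\nu_1(t)$ is binomial with parameters $n-1$ and $\pi_t=\int_{B(y,t)}f$. Comparing its first $N+1$ probabilities with the Poisson ones gives
$$\mathbb E_f[c_{\nu_1(t)}\mid X_1=y]=\Psi(n\pi_t)+O\big(n^{-1}e^{-n\pi_t/4}\big).$$
By Lemma 4.2, $n\pi_t=\lambda\,(a_t(y)+O(t^2))$ with $u=f(y)$. The ratio $n\pi_t/\lambda$ is bounded above and below. Expand $\Psi$ to first order at $\lambda$ and integrate in $t$. Since $1/n\le\varepsilon^2$, we get
$$nf(y)\,\mathbb E_f[V_1\mid X_1=y]=1+\int_0^r\chi(f(y),t)(a_t(y)-1)\,dt+O\Big(\varepsilon^2+e^{-cnr^d}+\int(a_t(y)-1)^2d\mu\Big). \tag{22}$$
The integral of the left side against $K_x\,dv_g$ is $\mathbb E_fW_n(x)$, and that of the term $1$ is $Z(x)$. The terms $\varepsilon^2$ and $e^{-cnr^d}$ are within the required bound.

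Write $\mathcal AF(x)=r^{-d}\int_{B(x,2r)}F$, integrating over $SB(x,2r)$ if $F$ is a function on $SM$. By Theorem 3.1 i), $\mathcal A$ is bounded on $L^1$ and $L^\infty$, hence on $L^2$. Under (S), the two integrals in (22) are $O(\int|a_t-1|\,d\mu)$. By Theorem 3.1 ii), they contribute $O(\varepsilon)=O(n^{-1/2})$ in $L^2$. This proves the lemma under (S), and we now assume (C).

*Step 2: reduction to the linear term.* Call a function of $x$ *small* if its $L^1$ norm is $O(\varepsilon^2)$ and its supremum norm is $O(\varepsilon^2/r^2)$. Its $L^q$ norm is then $O(\varepsilon^2r^{2/q-2})$. By (5), the functions
$$\int\mathcal A\big(|e_t|+(a_t-1)^2\big)d\mu\qquad\text{and}\qquad\varepsilon^2\mathcal A(1+H^2)$$
are small.

Insert (4) in (22), integrate against $r^{-d}K_x$, and use flow invariance. Then make two replacements.

- Replace $H$ by $\tilde H=H\mathbf 1_{\{H\le1/\varepsilon\}}$. The error is small, since $H-\tilde H\le\varepsilon H^2$.
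- In the argument of $\chi$, replace $f(\gamma_\xi(-\sigma t))$ by $f(\gamma_\xi(0))$. The error is $O(\varepsilon^2\mathcal AH)$, which is small.

What remains is
$$T(x)=r^{-d}\int_{SB(x,2r)}\tilde H(\xi)\int_0^r\int_0^1t\,\zeta(\sigma)\,\chi(f(\gamma_\xi(0)),t)\,K_x(\gamma_\xi(-\sigma t))\,d\sigma\,dt\,d\xi .$$
Since $\int_0^1\zeta=0$ and $K_x$ is $O(1/r)$-Lipschitz, $|T|\lesssim(\varepsilon^2/r)\mathcal AH$. By (5), $\|\mathcal AH\|_{L^2}\lesssim1$ and $\|\mathcal AH\|_\infty\lesssim1/r$. Hence $\|T\|_{L^2}\lesssim\varepsilon^2/r$, which proves the lemma for $q=2$ and any $N$.

*Step 3: cancellation.* Suppose that $N\ge d/2$. For $\xi\in SB(x,2r)$ and $0\le s\le r$, put
$$h(s)=d_g^2(x,\gamma_\xi(-s)),\qquad h_0(s)=h(0)+h'(0)s+s^2 .$$
Then $K_x(\gamma_\xi(-s))=\kappa(h(s)/r^2)$. Let $T_0$ be obtained from $T$ by replacing $h$ with $h_0$.

The function $\kappa(h_0(s)/r^2)$ is a polynomial in $s/r$ of degree less than $N$, with bounded coefficients, plus $O((s/r)^N)$. By (21), the polynomial would contribute nothing if $t$ ranged over $(0,\infty)$. The range $t>r$ is exponentially small in $(r/\varepsilon)^d$. Therefore
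$$|T_0|\lesssim\varepsilon(\varepsilon/r)^N\mathcal AH .$$
It follows that $\|T_0\|_{L^2}\lesssim(\varepsilon/r)^{d/2}=(nr^d)^{-1/2}$, and that $\|T-T_0\|_\infty\lesssim\varepsilon^2/r^2$.

For $s\le t$ we have $|h(s)-h_0(s)|\le2t\int_0^tD_x(\gamma_\xi(-u))\,du$. By flow invariance,
$$\|T-T_0\|_{L^1}\lesssim\frac{\varepsilon^3}{r^{d+2}}\sup_{0\le u\le r}\int_M\int_{SB(x,3r)}\tilde H(\Phi_u\xi)\,D_x(\gamma_\xi(0))\,d\xi\,dv_g(x).$$
Apply (16) with radius $3r$. By the Cauchy–Schwarz inequality, $D^{(1)}$ contributes $O(r^{d/2}\,r^{(d+2)/2})$ to the double integral. Since $\tilde H\le1/\varepsilon$, $D^{(2)}$ contributes $O(r^{d+2}/\varepsilon)$. Thus
$$\|T-T_0\|_{L^1}\lesssim\varepsilon^3/r+\varepsilon^2\lesssim\varepsilon^2,$$
and $T-T_0$ is small. $\square$

Proof of Theorem 4.1:
At every point,
$$|\hat f_n-f|\lesssim r^{-d}\big(|U_n-fZ|+|W_n-Z|\big).$$
This follows from (3) if $W_n\ge Z/2$, and from $|\hat f_n-f|\le L$ otherwise. Since $Vol(M)\le L$, the $L^q$ norm is at most a constant times the $L^2$ norm. Lemmas 4.2, 4.3 and 4.4 then give (20). For $r\sim n^{-1/(d+4)}$, the last term of (20) is $O(r^4)$ exactly when $d(1-1/q)\le4$. $\square$

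## 5 Concluding Remarks

The weights also estimate the total volume. Take $r=\rho/60$, replace $K_x$ by $1$, and integrate over $M$ in Lemma 4.3 and in Steps 1 and 2 of Lemma 4.4. The term $T$ then vanishes, because $\int_0^1\zeta=0$. Hence, uniformly over $\mathcal P(d,\rho,L)$,
$$\mathbb E_f\Big(\sum_jV_j-Vol(M)\Big)^2\lesssim n^{-1}+n^{-4/d}.$$

Theorem 3.1 has a purely geometric consequence. The linear term in (4) integrates to zero over $M$, so $|\int_M(a_t-1)\,dv_g|\lesssim t^2$. Let $t\to0$ in Gray's expansion $a_t=1-\mathrm{Scal}\,t^2/(6(d+2))+O(t^4)$. Under (C), the total scalar curvature is then bounded on both sides in terms of $d$, $\rho$ and the volume.

Two questions are not settled here. For $d\ge3$, we do not know whether a lower bound on the injectivity radius can replace (C), as it does on surfaces. For $d>8$, the bound (20) does not give the Euclidean rate in $L^2$, and we do not know whether another estimator attains it.
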